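# Optimal Differentially Private Matching for Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A hospital that joins a multi-site observational study has to report a treatment effect without exposing its patients. Koga, Chaudhuri and Page do this by bounding the smooth sensitivity of the exact matching estimator. We replace their bound with an optimal one. Our algorithm satisfies pure rather than approximate differential privacy (DP), runs in linear time, and is closer in expectation to the matching estimate on every dataset. A lower bound shows that its error is optimal, up to a constant, around every configuration of treatments and covariates. We then determine the minimax error for the population average treatment effect (ATE). With $N$ records, $d$ strata, overlap $\eta\le 1/4$, outcomes in $[0,B]$ and privacy budget $\epsilon\le 1$, it is

$$B\min\Big\{1,\ \frac1{\sqrt{N\eta}}+\frac1{N\eta\epsilon}+\frac{d}{N\eta\ln(e+d\epsilon)}\Big\}$$

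up to absolute constants. A bias-corrected version of our algorithm attains this rate without knowing $\eta$.

## 1 Introduction

Evidence about a medical treatment is often spread over hospitals that cannot pool their records. Each hospital can instead send a DP estimate of the ATE to a server, so the accuracy of the study depends on how well one site can estimate privately. For observational data with discrete covariates, Koga, Chaudhuri and Page [1] proposed SmoothDPMatching. Their main theorem bounds the smooth sensitivity of exact matching, and their algorithm adds Laplace noise at that scale. They give no lower bound on the error.

Three obstacles separate this method from an optimal one. First, its noise is set by the worst stratum of any nearby dataset. One small stratum already forces error of order $B\ln(1/\delta)/(N\epsilon^2)$. Second, matching ignores strata that lack one treatment arm, which can cause bias of order $Bd/(N\eta)$. Third, removing this bias requires large weights, and large weights are costly under privacy.

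We remove the first obstacle with an algorithm called CappedDP. It caps the influence of each record at the *average* of the roughly $1/\epsilon$ largest matching weights. This average changes slowly with the data, so it can serve as both the cap and the noise scale without being released. Theorem 1 shows that CappedDP improves on SmoothDPMatching for every dataset, and that only a constant factor remains to be gained.

For the second obstacle, we give an explicit reweighting of the imputed outcomes. It divides the worst-case bias by order $K$ and multiplies the sensitivity by $O(2^K)$. For the third, we prove that the resulting tradeoff is the best possible for any private algorithm. This gives the minimax rate in Theorem 2.

### 1.1 Related Work

The closest work is [1], whose estimator and privacy model we keep. Yuan et al. [2] limit the number of matches in private propensity score matching, choosing the limit from an approximate error model. Lebeda et al. [3] privatize estimators built from black-box nuisance models, and Stewardson, White and Groce [4] use propensity score blocking. These methods allow general covariates. To our knowledge, none comes with a matching lower bound for the model studied here.

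A second line of work concerns data-dependent noise. Smooth sensitivity, including polynomial-tailed noise for pure DP, is due to Nissim, Raskhodnikova and Smith [5]; see [6, 7] for improved noise distributions. Clipping near the $(1/\epsilon)$-th largest contribution is known for sums and means [8, 9]. Asi and Duchi [10] study optimality in a neighborhood of each dataset. Our capping step builds on these ideas, in a setting where one record also changes the weights of others.

Outside the privacy literature, Zeng et al. [11] proved a lower bound of order $N^{-1/2}+d/(N\ln N)$ for $d\lesssim N\ln N$, with a constant depending on the overlap. Tan and Syrgkanis [12] report a matching estimator for fixed overlap. Theorem 2 recovers this rate and determines its dependence on both overlap and privacy.

Our correction follows the linear estimators of the unseen in [13, 14]. A factor like $\ln(d\epsilon)$ appears in the *upper* bounds of Acharya et al. [15] for private support estimation. Our lower bound combines moment matching [14], along a family of distributions adapted from [11], with the coupling method of Acharya, Sun and Zhang [16].

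## 2 Preliminaries & Problem Setting

### 2.1 Differential Privacy

Datasets of size $N$ are neighbors if they differ in one row. An algorithm $M$ is $(\epsilon,\delta)$-DP if

$$\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$$

for all neighbors $D,D'$ and all events $E$. It is $\epsilon$-DP if this holds with $\delta=0$. The notation $\lesssim$ hides absolute constants only.

### 2.2 Average Treatment Effect and Matching Estimator

Record $i$ consists of a treatment $W_i\in\{0,1\}$, an outcome $Y_i=Y_i(W_i)\in[0,B]$ and a covariate $X_i$ in a public set $\mathcal X$ of size $d$. The ATE is $\tau=\mathbb E[Y(1)-Y(0)]$. Let $D_x$ list the records in stratum $x$ in index order. It has $t_x$ treated records, $c_x$ controls and size $n_x=t_x+c_x$.

The matching estimator $\hat\tau$ of [1] numbers each arm of a stratum from zero. It matches treated record $j$ to control $j\bmod c_x$, and control $j$ to treated record $j\bmod t_x$. Let the *weight* $w_i$ be one plus the number of records matched to $i$. Then

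$$\hat\tau(D)=\frac1N\sum_x f_{\rm match}(D_x),\qquad f_{\rm match}(D_x)=\sum_{i\in D_x}(2W_i-1)w_iY_i ,$$

except that $f_{\rm match}=0$ when an arm is empty. When both arms are present, the weights in each arm sum to $n_x$.

Theorem 1 of [1] bounds the $\beta$-smooth sensitivity of $\hat\tau$ by

$$S^*(D)=\frac{4B}N\max_{0\le j\le N}e^{-j\beta}\big(1+\max_{x\in\mathcal X}R_x^{(j)}\big),\qquad
R_x^{(j)}=\begin{cases}\max(t_x,c_x)+j&\text{if }\min(t_x,c_x)\le j,\\[2pt] \Big\lceil\frac{\max(t_x,c_x)+j+1}{\min(t_x,c_x)-j}\Big\rceil&\text{otherwise.}\end{cases}\tag{1}$$

SmoothDPMatching takes $\beta=\epsilon/(2\ln(2/\delta))$ and adds Laplace noise of scale $2S^*(D)/\epsilon$ to $\hat\tau$.

### 2.3 Problem Setting

We study one site and two measures of accuracy. The first is the distance to $\hat\tau(D)$ on a fixed dataset. We call the columns $(W_i,X_i)_{i\le N}$ the *design* of $D$.

The second is the distance to $\tau$ when records are i.i.d. Let $\mathcal P(d,\eta)$ be the class of distributions for which $(Y(0),Y(1))\in[0,B]^2$ is independent of $W$ given $X$, and

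$$\pi_x=\Pr[W=1\mid X=x]\in[\eta,1-\eta]$$

in every stratum of positive probability. Privacy is required on all datasets in both settings.

## 3 Method

### 3.1 Per-Site Estimation Algorithm

#### 3.1.1 Capped Matching Estimator

We first quantify what SmoothDPMatching loses.

**Proposition 1.** *(i) If some stratum has $\min(t_x,c_x)\le1/\beta\le N$, then SmoothDPMatching has mean absolute deviation at least $5.8B\ln(2/\delta)/(N\epsilon^2)$ from $\hat\tau(D)$.*

*(ii) For $d\ge2$ and $\eta\le1/4$, its worst-case mean absolute error over $\mathcal P(d,\eta)$ is at least $\frac B4\min\{1,\frac{d-1}{N\eta}\}$.*

*Proof.* For (i), taking $j=\lfloor1/\beta\rfloor$ in (1) gives $S^*\ge4B/(eN\beta)$.

For (ii), let $Y(1)=B$, $Y(0)=0$ and $\pi_x=\eta$. Give $d-1$ strata mass $p=\min\{\frac1{d-1},\frac1{N\eta}\}$ each. The bias is $B$ times the probability that a given record has no match. This is at least $B(d-1)p(1-\eta)(1-\eta p)^{N-1}\ge B(d-1)p/4$. ∎

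Define the *load* of stratum $x$ as

$$\rho_x=n_x/m_x,\qquad m_x=\max\{1,\min(t_x,c_x)\}.$$

When both arms are present, $\rho_x$ is the average weight in the smaller arm. Form the sequence $r_1\ge r_2\ge\cdots$ from $m_x$ copies of each $\rho_x>2$, followed by infinitely many copies of $2$. For real $k>0$, put

$$H_k(D)=\int_0^k r_{\lceil u\rceil}\,du,\qquad \Lambda_k(D)=H_k(D)/k .$$

These are the sum and the average of the $k$ largest entries.

The algorithm applies to any estimator $F(D)=\frac1N\sum_xf(D_x)$ with the following property.

**Definition 1.** A function $f$ of a list $S$ of records from one stratum is *$G$-stable* if $|f(S)|\le G\,n(S)$, and $|f(S)-f(S')|\le G(\rho(S)+1)$ whenever $S'$ is $S$ with one record deleted.

Appendix A shows that $f_{\rm match}$ is $B$-stable. For $\lambda\ge2$, define the capped estimator

$$F_\lambda(D)=\frac1N\sum_{x:\,n_x>0}\min\{1,\lambda/\rho_x\}\,f(D_x).$$

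> **Algorithm 1: CappedDP at site.** Input: $D$, $\epsilon$ and a $G$-stable $f$.
>
> 1. Set $k=11/\epsilon$ and $\Lambda=\Lambda_k(D)$.
> 2. Draw $Z$ with density $\frac{11}2(1+|z|)^{-12}$.
> 3. Return $F_\Lambda(D)+\dfrac{6.5\,G\,H_k(D)}N\,Z$.

**Theorem 1.** *Let $\epsilon>0$ and $k=11/\epsilon$.*

*(a) For every $G$-stable $f$, CappedDP is $\epsilon$-DP. On every $D$, its root mean squared deviation from $F(D)$ is at most $\sqrt2\,GH_k(D)/N$.*

*(b) Take $f=f_{\rm match}$ and $G=B$. For every $D$ and every $\delta\in(0,1)$, the mean absolute and mean squared deviations of CappedDP from $\hat\tau(D)$ are at most $15/16$ of those of SmoothDPMatching. Once records are grouped by stratum, CappedDP takes $O(N)$ time.*

*(c) Let $N\ge2$, $\epsilon\le1$ and $\delta\le\epsilon/10$. For every $(\epsilon,\delta)$-DP algorithm $M$ and every $D$, there is a dataset $D'$ with*

$$\mathbb E|M(D')-\hat\tau(D')|\ge\frac B{1536}\min\Big\{1,\frac{H_k(D)}N\Big\}.$$

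*The design of $D'$ differs from that of $D$ in at most $\lceil k\rceil$ rows, and $H_k(D')/H_k(D)\in[1/3,3]$. If every occupied stratum of $D$ has both arms, the two designs are identical.*

The proof is in Appendix A. Clipping the output to $[-B,B]$ makes (a) and (c) agree up to a constant even when $H_k(D)>N$. For comparison with (b), the time bound in [1] is $O(N\min\{d,N\})$.

The gain in accuracy can be much larger than the factor in (b). If every occupied stratum is a treated–control pair, CappedDP has mean absolute deviation $14.3B/(N\epsilon)$. For $\epsilon\le1$ and $N\ge1/\beta$, Proposition 1 shows that this is a gain of order $\ln(2/\delta)/\epsilon$.

#### 3.1.2 Bias-Corrected Matching Estimator

We now turn to the population ATE. Strata with an empty arm can be compensated for by reweighting strata with a small arm. For an integer $K\ge1$, let

$$h(j)=\frac{(-1)^j}{(j+1)^2}\binom{K-1}j,\qquad g(j)=1-h(j).$$

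Thus $g(0)=0$, and $g(j)=1$ for $j\ge K$. For a stratum with counts $t,c$ and arm means $\bar Y_1,\bar Y_0$ (zero for an empty arm), set

$$f_K=\big(t+c\,g(t)\big)\bar Y_1-\big(c+t\,g(c)\big)\bar Y_0,\qquad \hat\tau_K=\frac1N\sum_xf_K(D_x).$$

**Lemma 1.** *If $K\le N$, then $|\mathbb E\hat\tau_K-\tau|\le4Bd/(N\eta K)$ throughout $\mathcal P(d,\eta)$.*

*Proof.* Fix a stratum with mass $p>0$, propensity $\pi$ and treated mean $\mu$. Put $q=p\pi$ and $T\sim{\rm Bin}(N-1,q)$. Conditioning on one record being a control in this stratum gives $\mathbb E[c\,g(t)]=Np(1-\pi)\mathbb Eg(T)$. Since $g(0)=0$,

$$\mathbb E\big[(t+c\,g(t))\bar Y_1\big]=Np\mu-\mu\,\frac{1-\pi}\pi\,Nq\,\mathbb Eh(T).$$

We have $Nq\Pr[T=j-1]=j\Pr[{\rm Bin}(N,q)=j]$ and $j\,h(j-1)=(-1)^{j-1}\binom Kj/K$. Hence

$$Nq\,\mathbb Eh(T)=\frac{(1-q)^N-\Gamma}K,\qquad \Gamma=\sum_{j=0}^K(-1)^j\binom Kj\binom Njq^j(1-q)^{N-j}.$$

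We claim $|\Gamma|\le1$. This is a classical bound for Jacobi polynomials, and it has a short proof. Let $a=\sqrt{1-q}$ and $b=\sqrt q$. Then $\Gamma=a^{N-K}\gamma$, where $\gamma$ is the coefficient of $u^Nv^K$ in

$$P(u,v)=(au+bv)^N(-bu+av)^K.$$

Take $u,v$ to be independent standard complex Gaussians. The monomials $u^iv^j$ are orthogonal with squared norms $i!\,j!$, and rotation invariance gives $\mathbb E|P|^2=N!\,K!$. So $|\gamma|\le1$.

Each arm of each stratum therefore contributes at most $2B/(N\eta K)$ to the bias. ∎

Appendix B shows that $f_K$ is $2^{K+1}B$-stable. Balancing this against Lemma 1 gives the optimal rate.

**Theorem 2.** *Let $N,d\ge1$, $0<\eta\le1/4$ and $0<\epsilon\le1$. Put $\ell=\ln(e+d\epsilon)$ and*

$$\mathcal R=\min\Big\{1,\ \frac1{\sqrt{N\eta}}+\frac1{N\eta\epsilon}+\frac d{N\eta\ell}\Big\}.$$

*(a) Run CappedDP with $f_K$, $K=\lceil\ell/4\rceil$ and $G=2^{K+1}B$, and clip the output to $[-B,B]$. This algorithm is $\epsilon$-DP and does not use $\eta$. Its root mean squared error is $\lesssim B\mathcal R$ throughout $\mathcal P(d,\eta)$.*

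*(b) If $\delta\le\epsilon/10$, every $(\epsilon,\delta)$-DP algorithm $M$ satisfies*

$$\sup_{\mathcal P(d,\eta)}\mathbb E|M(D)-\tau|\gtrsim B\mathcal R.$$

*With $\epsilon=1$ in $\mathcal R$, this bound holds for all estimators, private or not.*

The proof is in Appendix B.

The rate is not simply the non-private rate plus $B/(N\eta\epsilon)$. For example, at $\epsilon=(\ln d)/d$ the last term of $\mathcal R$ has order $d/(N\eta\ln\ln d)$. Its non-private counterpart and $1/(N\eta\epsilon)$ both have the smaller order $d/(N\eta\ln d)$.

For fixed $\epsilon$, our estimator is also consistent when $d\asymp N\eta\to\infty$. By Proposition 1, SmoothDPMatching is not.

### 3.2 Aggregation on Server

The server in [1] uses a private estimate of each site's noise variance. For CappedDP this variance is $\frac{169}{180}(GH_k/N)^2$. By Lemma 3 below, $\ln H_k$ has global sensitivity at most $\epsilon/11$. Following the logarithmic release in [1, Lemma 1], a site can therefore publish $\ln H_k+{\rm Lap}(1/3)$ at an additional pure DP cost of $3\epsilon/11$.

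Capping introduces a bias of at most $GH_k/N$. Both theorems account for it, but it need not cancel across sites. Our comparisons and optimality claims concern the per-site estimate.

## 4 Conclusion and Future Work

The privacy cost of exact matching is governed by the sum of the $\Theta(1/\epsilon)$ largest loads, and a linear-time pure DP algorithm attains it. With corrected imputation weights, the same algorithm is minimax optimal jointly in sample size, number of strata, overlap and privacy budget.

Our results are theoretical, and the constants in Theorem 2 are not tuned. The minimax rate for many sites that can share private stratum-level statistics remains open.

## Appendix A. Proof of Theorem 1

### A.1 Sensitivity of the Capped Estimator

**Lemma 2.** *$f_{\rm match}$ is $B$-stable.*

*Proof.* The weights in each arm sum to $n$, so $|f_{\rm match}|\le Bn$. By symmetry, suppose we delete a treated record $i$. If $c=0$, nothing changes. If $t=1$ and $c\ge1$, the change is at most $Bn=B\rho$.

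Now let $t\ge2$ and $c\ge1$. The treated record in position $p$ has weight $1+\#\{j\ge0:p+jt<c\}$. Deletion lowers $t$ and raises no position, so no remaining treated weight decreases. The treated total falls from $n$ to $n-1$, so these weights increase by $w_i-1$ in all. Among the controls, exactly one weight falls by one.

The vector of coefficients of the outcomes thus changes by a vector with sum zero and $\ell_1$ norm $2w_i$. Since outcomes lie in $[0,B]$, the value changes by at most $Bw_i\le B(1+\lceil c/t\rceil)\le B(\rho+1)$. ∎

**Lemma 3.** *Let $f$ be $G$-stable, and let $D,D'$ be neighbors with $\Lambda=\Lambda_k(D)\le\Lambda'=\Lambda_k(D')$. Then*

$$\Lambda'\le(1+1/k)\Lambda,\qquad |F_{\Lambda'}(D')-F_\Lambda(D)|\le G(4\Lambda'+\Lambda)/N .$$

*Moreover, every dataset $D$ satisfies $|F_{\Lambda}(D)-F(D)|\le(1-\Lambda/r_1)\,GH_k(D)/N$ with $\Lambda=\Lambda_k(D)$.*

*Proof.* **Smoothness.** For $\lambda\ge2$ we have $\sum_i(r_i-\lambda)_+=\sum_x(n_x-\lambda m_x)_+$. Therefore

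$$H_k(D)=\min_{\lambda\ge2}\Big\{k\lambda+\sum_x(n_x-\lambda m_x)_+\Big\}.$$

Indeed, $r_i\le\lambda+(r_i-\lambda)_+$ shows that each value is at least $H_k$, and equality holds at $\lambda^*=r_{\lceil k\rceil}\le\Lambda$.

A deletion lowers one $n_x$ by $1$ and the corresponding $m_x$ by $0$ or $1$. It raises the sum by at most $\lambda-1$. An insertion raises it by at most $1$. Hence $H_k(D')\le H_k(D)+\lambda^*$, which is the first claim.

**Changing the data at a fixed cap.** Let $S'$ be $S$ with one record deleted. Write $\alpha,\alpha'$ for their factors $\min\{1,\lambda/\rho\}$, with $\alpha'=1$ if $S'$ is empty. Then $n\alpha=\min\{n,\lambda m\}$ and $(n-1)\alpha'=\min\{n-1,\lambda m'\}$, so $n\alpha-(n-1)\alpha'\in[0,\lambda]$. Since $\alpha\le1\le\lambda-\alpha$, this gives $(n-1)|\alpha-\alpha'|\le\lambda-\alpha$. Consequently,

$$|\alpha f(S)-\alpha'f(S')|\le\alpha G(\rho+1)+G(\lambda-\alpha)\le2G\lambda .$$

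A replacement is a deletion followed by an insertion, so $|F_{\Lambda'}(D')-F_{\Lambda'}(D)|\le4G\Lambda'/N$.

**Changing the cap.** Fewer than $k$ entries $r_i$ of $D$ exceed $\Lambda$, because $\Lambda$ is the average of the largest $k$. For $\lambda\ge\Lambda$, the continuous piecewise linear map $\lambda\mapsto F_\lambda(D)$ therefore has absolute slope at most

$$\frac GN\sum_{x:\rho_x>\lambda}m_x\le \frac{Gk}N.$$

As $\Lambda'-\Lambda\le\Lambda/k$, we get $|F_{\Lambda'}(D)-F_\Lambda(D)|\le G\Lambda/N$. This proves the second claim.

**Bias.** We have $|F_\Lambda(D)-F(D)|\le\frac GN\sum_i(r_i-\Lambda)_+$. Fewer than $k$ terms are nonzero, and each is at most $(1-\Lambda/r_1)r_i$. ∎

### A.2 Parts (a) and (b)

**Privacy.** Order two neighbors as in Lemma 3. Let $\mu,\mu'$ be the centers of their outputs, and let $\sigma$ and $\sigma'=\kappa\sigma$ be the noise scales. Put $v=1/k$ and $\Delta=|\mu-\mu'|$. Lemma 3 gives

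$$1\le\kappa\le1+v,\qquad \frac\Delta{\sigma'}\le\frac{5v}{6.5},\qquad \frac\Delta\sigma\le\frac{5v+4v^2}{6.5}.$$

The output density is $p(y)=\frac{11}2\sigma^{11}(\sigma+|y-\mu|)^{-12}$, and similarly for $p'$. By the triangle inequality,

$$\frac{p(y)}{p'(y)}\le\kappa^{-11}\Big(\frac{\sigma'+\Delta}\sigma\Big)^{12}=\kappa\Big(1+\frac\Delta{\sigma'}\Big)^{12}\le e^{11v}.$$

In the other direction,

$$\frac{p'(y)}{p(y)}\le\kappa^{11}\max\Big\{1,\frac{\sigma+\Delta}{\sigma'}\Big\}^{12}\le\max\Big\{\kappa^{11},\Big(1+\frac\Delta\sigma\Big)^{12}\Big\}\le e^{11v}.$$

The last step uses

$$1+\Delta/\sigma\le1+0.77v+0.62v^2\le1+0.9v+0.4v^2+0.12v^3\le e^{0.9v},$$

where the middle inequality holds because $0.13-0.22v+0.12v^2$ has negative discriminant. Since $11v=\epsilon$, the algorithm is $\epsilon$-DP.

**Accuracy.** We have $\mathbb EZ=0$, $\mathbb E|Z|=1/10$ and $\mathbb EZ^2=1/45$. Let $z=\Lambda/r_1\in(0,1]$, so that $H_k=11zr_1/\epsilon$. By Lemma 3, the deviation $\mathcal E$ of the output from $F(D)$ satisfies

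$$\mathbb E|\mathcal E|\le(1.65-z)\frac{GH_k}N,\qquad \mathbb E\mathcal E^2\le\big((1-z)^2+0.94\big)\Big(\frac{GH_k}N\Big)^2 .$$

This proves (a).

For (b), put $b=Br_1/(N\epsilon)$. We have $z(1.65-z)\le1.65^2/4$, and $z^2((1-z)^2+0.94)$ is increasing on $[0,1]$. Hence $\mathbb E|\mathcal E|\le7.5b$ and $\mathbb E\mathcal E^2\le114b^2$.

Every occupied stratum has $1+R_x^{(0)}\ge\max\{2,\rho_x\}$, so the Laplace scale of SmoothDPMatching is at least $8b$. Its two deviations are therefore at least $8b$ and $128b^2$.

Finally, at most $N$ entries $r_i$ exceed $2$, so linear-time selection computes $H_k$. The other steps also take linear time. ∎

### A.3 Part (c)

We use two standard facts. First, if $\epsilon\le1$ and $\delta\le\epsilon/10$, the definition of DP gives, for neighbors $D,D'$,

$${\rm TV}(M(D),M(D'))\le1-e^{-\epsilon}+\delta\le\min\{1.1\epsilon,\ 3/4\}.\tag{2}$$

Second, for real random variables $M_\pm$ and numbers $a_\pm$, integrating the triangle inequality against the common part of the two laws gives

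$$\mathbb E|M_+-a_+|+\mathbb E|M_--a_-|\ge|a_+-a_-|\,\big(1-{\rm TV}(M_+,M_-)\big).\tag{3}$$

Let $U=\min\{H_k(D),N\}$. We change at most $\lceil k\rceil$ rows and mark at most $\lceil k\rceil$ records. The marked records will lie in strata with both arms and have total weight at least $U/4$.

*Case $U\le4k$.* Mark any $\min\{\lceil k\rceil,N\}\ge2$ records. If some occupied stratum of $D$ lacks an arm, move the marked records into one stratum and assign both treatments among them. Each marked record has weight at least $1$, and $\min\{k,N\}\ge U/4$.

*Case $U>4k$.* The entries among $r_1,\dots,r_{\lceil k\rceil}$ that exceed $2$ sum to at least $H_k-2k\ge U/2$. Suppose $j_x\ge1$ of them come from stratum $x$. If $x$ has both arms, mark the $j_x$ heaviest records of its smaller arm. Their total weight is at least $j_x\rho_x$. Otherwise $j_x=1$ and $n_x=\rho_x\ge3$. Flip the treatment of one record and mark it. Its weight becomes $n_x$.

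Now let $j=\max\{1,\lfloor1/(2\epsilon)\rfloor\}$, so that $j\ge1/(4\epsilon)\ge\lceil k\rceil/48$. Keep the $j$ heaviest marked records, or all of them if there are fewer. Their total weight is at least $U/192$.

Form two datasets by setting $Y_i=BW_i$ or $Y_i=B(1-W_i)$ on these records. The two values of $\hat\tau$ differ by at least $BU/(192N)$. By (2), the two output laws are within total variation $3/4$. By (3), one of the datasets has error at least $BU/(1536N)$.

Since $H_k$ depends only on the design, Lemma 3 bounds its change by a factor $(1+1/k)^{\lceil k\rceil}\le e^{12/11}<3$. If every occupied stratum had both arms, the design was never changed. ∎

## Appendix B. Proof of Theorem 2

### B.1 Upper Bound

Clipping handles the case $\mathcal R=1$, so assume $\mathcal R<1$. Since $\ell^2\le\ln^2(e+d)\le2d$, we have $K\le\ell\le2d/\ell<N$. Thus Lemma 1 applies.

**Stability.** Put $A=2^K$, so that $|h(j)|\le A/(2(j+1)^2)$. Then $|f_K|\le2ABn$. Deleting a treated record changes $\bar Y_1$ by at most $B/t$, including when $t=1$. It therefore changes $f_K$ by at most

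$$B\Big(1+|g(c)|+\frac{c\,|g(t)|}t+c\,|g(t)-g(t-1)|\Big)\le B\Big(2+\frac ct+\frac A{c+1}+\frac{Ac}{t^2}\Big).\tag{4}$$

Since $c/t\le\rho$, this is at most $2AB(\rho+1)$. Controls are symmetric. So $f_K$ is $2AB$-stable, and Theorem 1(a) gives privacy.

**Loads.** Let $\lambda_0=2/\eta$ and $V=\sum_xm_x(\rho_x-\lambda_0)_+^2$. We claim that $\mathbb EV\le4d/\eta^2$. In a stratum with $t\le c$ we have $m\ge(t+1)/2$, and hence

$$m(\rho-\lambda_0)_+^2=\frac{(n-\lambda_0m)_+^2}m\le\frac{2\,\big(n+1-(t+1)/\pi\big)^2}{t+1}.$$

Given $n$, the count $t$ is ${\rm Bin}(n,\pi)$, so $\mathbb E\frac1{t+1}\le\frac1{(n+1)\pi}$. The right side thus has expectation at most

$$2\Big(\frac{n+1}\pi-\frac{2(n+1)}\pi+\frac{n\pi+1}{\pi^2}\Big)\le\frac2{\eta^2}.$$

Adding the symmetric bound for $c<t$ proves the claim.

We also have the deterministic bounds

$$\sum_xn_x\rho_x\le2\lambda_0N+4V,\qquad\sum_x\rho_x^2\le2\lambda_0^2d+2V,\qquad H_k\le k\lambda_0+\sqrt{kV}.\tag{5}$$

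The first follows by splitting at $\rho_x=2\lambda_0$. The other two follow from $\rho\le\lambda_0+(\rho-\lambda_0)_+$ and Cauchy–Schwarz.

**Variance.** The Efron–Stein inequality states that ${\rm Var}\,\Psi\le\sum_i\mathbb E(\Psi-\Psi_i)^2$ when $\Psi$ is a function of independent records and $\Psi_i$ does not depend on record $i$. Take $\Psi=\sum_xf_K(D_x)$, and obtain $\Psi_i$ by deleting record $i$. By (4), the treated records of a stratum with $t\ge1$ contribute at most

$$4B^2\Big(4t+\frac{c^2}t+\frac{A^2t}{(c+1)^2}+\frac{A^2c^2}{t^3}\Big)\lesssim B^2(n\rho+A^2\rho^2).$$

Here we used $c/t\le\rho$, $t/(c+1)\le\rho$ and $\rho\ge1$. Controls are symmetric, so (5) gives

$${\rm Var}\,\hat\tau_K\lesssim B^2\Big(\frac1{N\eta}+\frac{A^2d}{N^2\eta^2}\Big).$$

**Total error.** By Theorem 1(a) and (5), the root mean squared distance between the unclipped output and $\hat\tau_K$ is

$$\lesssim\frac{AB\,(k+\sqrt{kd})}{N\eta}\lesssim\frac B{N\eta}\cdot\frac{A(1+\sqrt{d\epsilon})}\epsilon .$$

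This also dominates the term $AB\sqrt d/(N\eta)$ from the variance. Since $A\le2(e+d\epsilon)^{1/4}$,

$$\frac{A(1+\sqrt{d\epsilon})}\epsilon\lesssim\frac{(e+d\epsilon)^{3/4}}\epsilon\lesssim\frac{e+d\epsilon}{\epsilon\ell}\le\frac e\epsilon+\frac d\ell .$$

Adding the term $B/\sqrt{N\eta}$ and the bias from Lemma 1 proves (a). ∎

### B.2 Lower Bound

We use privacy only through the bound ${\rm TV}\le1.1\epsilon$ for neighbors in (2). At $\epsilon=1$ every estimator satisfies this bound, which gives the last sentence of the theorem. By the triangle inequality and convexity, two coupled random datasets give output laws within total variation $1.1\epsilon$ times their expected Hamming distance.

**The first two terms.** Use one stratum with $\pi=\eta$ and $Y(0)=0$. Let $Y(1)/B$ be Bernoulli with mean $1/2$ or $1/2+\gamma$, where

$$\gamma=\tfrac18\min\big\{1,\ \max\{(N\eta)^{-1/2},(N\eta\epsilon)^{-1}\}\big\}.$$

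Pinsker's inequality bounds the total variation between the output laws by $\gamma\sqrt{2N\eta}$. Coupling record by record bounds it by $1.1\epsilon N\eta\gamma$. One of these is at most $1/2$, so (3) gives risk at least $B\gamma/4$.

This proves (b) when $d\le2^{20}$, because the third term is then at most a constant times the second. From now on, assume $d'=d-1\ge2^{20}$.

**Lemma 4.** *For every integer $L\ge2$ there are distributions $\nu_\pm$ on $[1,4L^2]$ with equal moments of orders $1,\dots,L$, with mean at most $4$, and with $\mathbb E_+[1/u]-\mathbb E_-[1/u]\ge1/64$.*

*Proof.* Write $\langle\cdot\rangle$ for the average over $\varphi\in[0,2\pi]$. Let $\zeta=1-1/L$ and

$$u(\varphi)=L^2|1-\zeta e^{i\varphi}|^2=1+\zeta L^2|1-e^{i\varphi}|^2\in[1,4L^2].$$

Let $b_j=\min\{j,2L-j\}$ for $0\le j\le2L$. Then $\sum b_j=L^2$ and $\sum b_j^2=(2L^3+L)/3$. Consider the Jackson kernel

$$\Phi(\varphi)=\Big|\sum_j b_je^{ij\varphi}\Big|^2\Big/\sum_j b_j^2.$$

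It has degree $2L-2$ and nonnegative symmetric Fourier coefficients $\hat\Phi_j$. It also satisfies

$$\langle\Phi\rangle=1,\qquad\Phi(0)\ge L,\qquad\langle\Phi\,|1-e^{i\varphi}|^2\rangle=\frac{2L}{\sum b_j^2}\le\frac3{L^2}.$$

Let $\nu_\pm$ be the law of $u(\varphi)$ when $\varphi$ has density $\Phi(\varphi)(1\pm\cos3L\varphi)$ with respect to the uniform distribution. For $0\le j\le L$, the trigonometric polynomial $\Phi u^j$ has degree below $3L$. So both laws are probability distributions, their first $L$ moments agree, and their mean is $\langle\Phi u\rangle\le4$.

Finally, $1/u=(2L-1)^{-1}\sum_{j\in\mathbb Z}\zeta^{|j|}e^{ij\varphi}$. Using $\zeta^j+\zeta^{-j}\ge2$,

$$\mathbb E_+\frac1u-\mathbb E_-\frac1u=\frac2{2L-1}\sum_j\hat\Phi_j\,\zeta^{3L+j}\ge\frac{2\zeta^{3L}\Phi(0)}{2L-1}\ge\zeta^{3L}\ge\frac1{64}.\qquad∎$$

**Two priors.** Set

$$L=\lceil\ell\rceil+2,\qquad s=\min\Big\{\frac1{256L},\ \frac{N\eta}{2^{10}d'}\Big\}.$$

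Draw $u_1,\dots,u_{d'}$ independently, all from $\nu_+$ or all from $\nu_-$. Define a finite measure $\mu_u$ on records by the following masses.

| Stratum | $(W,Y)=(1,B)$ | $(1,0)$ | $(0,0)$ |
|---|---|---|---|
| $x\le d'$ | $s$ | $s(u_x-1)$ | $s(1/\eta-1)+s(u_x-1)$ |
| $d$ | $0$ | $8N$ | $8N$ |

Let $P_u$ be its normalization. Stratum $x\le d'$ has treated mean $B/u_x$ and propensity

$$\frac{u_x}{1/\eta+2(u_x-1)}\in[\eta,1/2].$$

Taking $Y(0)=0$, and $Y(1)$ independent of $W$ given $X$, realizes $P_u$ in $\mathcal P(d,\eta)$.

**The priors separate the ATE.** Let $Q$ be the $\mu_u$-mass of the first $d'$ strata. Then $\mathbb E_\pm Q\le d's(1/\eta+6)\le2.5\cdot2^{-10}N$. Direct computation gives

$$\tau(P_u)=\frac{\omega\,\bar U}{1+Q/(16N)},\qquad\omega=\frac{Bd's}{16N\eta},\qquad\bar U=\frac1{d'}\sum_{x\le d'}\Big(\frac{1-2\eta}{u_x}+2\eta\Big).$$

Put $a_\pm=\omega\,\mathbb E_\pm\bar U$. The summands of $\bar U$ are independent and lie in $[0,1]$. With Lemma 4, this yields

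$$a_+-a_-\ge\frac\omega{128},\qquad\mathbb E_\pm|\tau(P_u)-a_\pm|\le\omega\Big(\frac1{2\sqrt{d'}}+\frac{\mathbb E_\pm Q}{16N}\Big)\le\frac\omega{1024}.\tag{6}$$

**The samples can be coupled closely.** We may assume that $M$ first permutes its input uniformly. This preserves (2) and does not change its risk. It then suffices to couple the samples as multisets.

To sample from $P_u$, draw a Poisson process with intensity $\mu_u$, give its points independent uniform keys, and keep the $N$ points with the smallest keys. If there are fewer than $N$ points, add independent draws from $P_u$. Given $u$, the result is an i.i.d. sample of size $N$.

Split the process into a part whose intensity does not depend on $u$ and an independent extra part. In stratum $x\le d'$, the extra part has $I_x\sim{\rm Poi}(\xi_x)$ points, where $\xi_x=2s(u_x-1)\in[0,L/32]$. Each extra point has outcome $0$ and a fair treatment label. After averaging over $u$, the $I_x$ are i.i.d. with mass function

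$$p_\pm(j)=\sum_{n\ge j}\frac{(-1)^{n-j}\,\mathbb E_\pm\xi^n}{j!\,(n-j)!}.$$

Couple $I_x^+$ and $I_x^-$ maximally, independently over $x$. The moments of $\xi$ agree through order $L$, so

$$\mathbb E|I_x^+-I_x^-|\le\sum_jj\,|p_+(j)-p_-(j)|\le\sum_{n>L}\Big(\frac L{32}\Big)^n\frac{2^{n-1}}{(n-1)!}\le\frac L{32}\sum_{n\ge L}\Big(\frac e{16}\Big)^n\le4^{-L}.$$

Let the two processes share the part that does not depend on $u$. In each stratum, let them also share $\min\{I_x^+,I_x^-\}$ extra points. Shared points have the same labels and keys.

By Chebyshev's inequality, stratum $d$ has at least $N$ points except with probability $16/225$ at most. When it does, inserting or deleting one extra point changes the selected sample by at most one replacement. The two samples then differ by at most $\sum_x|I_x^+-I_x^-|$ replacements. Since $4^L\ge16d\epsilon$, the output laws under the two priors satisfy

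$${\rm TV}\le\frac{16}{225}+1.1\,\epsilon\,d\,4^{-L}<\frac12 .$$

**Conclusion.** By (3) and (6), the two Bayes risks sum to at least $\omega/256-\omega/512$. The worst-case risk is therefore at least

$$\frac\omega{1024}\gtrsim B\min\Big\{1,\frac d{N\eta\ell}\Big\},$$

where we used $L\le4\ell$. Together with the bound for the first two terms, this proves (b). ∎
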